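\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\tp}{\mathrm{T}}
\allowdisplaybreaks

\begin{document}
\title{Globally Optimal Linear State Estimation for Shift-Varying 2-D Systems: When Is the Error Bounded under Multi-Channel Delays and Energy Harvesting?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies state estimation for shift-varying two-dimensional systems whose sensors harvest their energy and report over channels with different delays. The filter of Chen and Wang optimizes deterministic gains within a prescribed structure. We replace it by the best estimator among all those affine in the received data, and analyze its error over unbounded horizons without assuming stability. The analysis requires bounded coefficients and noise variances, state matrices with bounded inverses, and uniform local observability from all channels together. First, for any positive harvesting probabilities and any $m\geq1$, a fixed estimation lag is shown to keep the $m$-th moment of the error covariance bounded. Then, for nondegenerate noise, the filtering error covariance is shown to have a bounded $m$-th moment, uniformly in the horizon and in the starting conditions, if and only if a family of one-dimensional Riccati recursions along rows and columns does. Only the delay-free channel enters these recursions. If its output matrix has uniformly full column rank, the criterion is $p\rho^m<1$, where $p$ is its probability of harvesting nothing and $\rho$ is the growth rate along the coordinate directions. Finally, for unit batteries, we give systems on which every linear filter with deterministic gains diverges exponentially while the optimal error stays bounded.
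\end{abstract}

\begin{IEEEkeywords}
Shift-varying two-dimensional system, multi-channel delay, energy harvesting, minimum-variance estimation, unique continuation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}
Many processes in imaging, batch manufacturing and iterative learning are indexed by two independent variables. The Fornasini--Marchesini model \cite{FM} is a standard description of such two-dimensional (2-D) systems. A disturbance in this model reaches a distant site along exponentially many paths. The state can therefore grow exponentially even when every row and every column is stable on its own.

Two kinds of filters have been developed for 2-D systems. Exact Kalman filters carry a whole front of states, see \cite{WR,YNC} and the least-squares treatment in \cite{Zhao}. Local filters predict from two neighboring estimates and correct with one innovation. They are cheaper, and have been adapted to network effects such as quantization and sensor failures \cite{WWLS}. More recently, observation delays and multiplicative noises have been treated by a coupled estimator in \cite{WCWHD}.

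Chen and Wang \cite{CW} introduced a shift-varying 2-D model with asynchronous multi-channel delays, energy harvesting sensors and stochastic nonlinearities. Their Theorem~1 selects minimum-variance gains for a local filter, one site at a time. The gains depend on an approximate activation probability and not on which packets have arrived. Their upper bound on the error assumes that the state has a bounded second moment, and it grows with the horizon unless the state matrices are small. This leaves open how well the state can be estimated from the same data, particularly when the system is unstable.

For one-dimensional (1-D) systems the corresponding question is well understood. The expected covariance is bounded only above a critical arrival probability \cite{Sinopoli}. This value has been determined for time-invariant systems with independent losses \cite{MS,PS}, and more general loss processes are treated in \cite{Marelli}. Estimation with harvested energy is studied in \cite{Nourian}, and it is shown in \cite{Schenato} that stability depends on packet loss and not on packet delay. These results concern a state of fixed dimension. They do not apply to a 2-D system, whose front grows with the horizon.

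Three difficulties have to be overcome. 1) The error bound must not depend on the size of the front. 2) Shift-varying coefficients rule out frequency-domain and polynomial methods. 3) The batteries correlate the transmissions in both directions. \emph{Our contributions are as follows, where 2) and 3) assume bounded coefficients and noise variances, boundedly invertible state matrices and uniform local observability. 1) The estimator that is optimal among all affine estimators is given for the model of \cite{CW} (Theorem~\ref{th:opt}). For unit batteries, its advantage over every choice of deterministic gains can be exponential in the horizon (Theorem~\ref{th:gap} and Example~\ref{ex:1}). 2) With a suitable fixed lag, its error is bounded at every positive harvesting probability, however unstable the system is (Theorem~\ref{th:lag}). 3) Without lag and with nondegenerate noise, uniform boundedness is equivalent to a 1-D condition on the delay-free channel (Theorem~\ref{th:main}). The condition is explicit when that channel has uniformly full column rank (Theorem~\ref{th:explicit}).}

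Theorem~\ref{th:opt} adapts the known stacking construction and the arrival-dependent gains of \cite{Sinopoli}. The principal new results are Theorems~\ref{th:lag} and~\ref{th:main}. Their proofs combine a unique continuation lemma with a random sampling argument from computational geometry \cite{CS,CF} and a summation argument of Datko's type \cite{Datko}.

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} constructs the estimator and proves the boundedness theorems. Section~\ref{sec:4} evaluates the critical probability and makes the comparison with deterministic gains. Section~\ref{sec:5} concludes.

\emph{Notations:} $\mathbb N=\{0,1,\ldots\}$. Sites $u=(l,k)\in\mathbb Z^2$ are ordered componentwise, and $\ell(u)=l+k$ is the level of $u$. A column has fixed $l$ and a row has fixed $k$. We set $e_1=(0,1)$, $e_2=(1,0)$, $\mathbf e=(1,1)$ and $\mathcal Q=\{u:u\geq\mathbf e\}$, and call $\mathbb N^2\setminus\mathcal Q$ the boundary. The Euclidean, maximum and spectral norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. Expectation is $\E$, and $\|X\|_r=(\E|X|^r)^{1/r}$. Finally, $b^+=\max\{b,0\}$.

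\section{Problem formulation}\label{sec:2}
\subsection{System setup}
We take the system of \cite{CW} on the whole quadrant:
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
x(u)&=\sum_{\iota=1}^2A_\iota(u-e_\iota)x(u-e_\iota)+\eta(u),&&u\in\mathcal Q,\\
z_s(u)&=C_s(u)x(u)+\nu_s(u),&&u\in\mathbb N^2,
\end{aligned}\right.
\end{equation}
where $x(u)\in\mathbf R^n$, the index $s=0,\ldots,\hbar$ labels the channels, and
\[
\eta(u)=\sum_{\iota=1}^2\big[B_\iota(u-e_\iota)w(u-e_\iota)+g(u-e_\iota)\big].
\]
Here $w(u)$ is the process noise, with covariance $Q(u)$, and $g(u)$ is the stochastic nonlinearity of the state equation. The term $\nu_s(u)$ is the sum of the measurement noise and the stochastic nonlinearity of channel $s$. We stack the $\nu_s(u)$ into $\nu(u)$.

\begin{assumption}\label{as:noise}
The centered boundary states and the vectors $w(u)$, $g(u)$, $\nu(u)$, $u\in\mathbb N^2$, have zero mean and are pairwise uncorrelated. Their covariances and the boundary means are known, and $\Cov\,\nu(u)>0$.
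\end{assumption}

\begin{remark}
These are the second-order properties used in \cite{CW}. There, the covariances of the nonlinearities are known linear functions of $\E\{x(u)x^\tp(u)\}$. They can be computed level by level from \eqref{eq:lift} below.
\end{remark}

\subsection{Energy harvesting constraints}
Sensor $s$ has an integer battery capacity $M_s\geq1$ and harvests $\varsigma_s(u)\in\mathbb N$ units at site $u$. It transmits, at the cost of one unit, whenever its stored energy $\varpi_s(u)$ is positive. The boundary energies are given, and for $u\in\mathcal Q$ the storage law of \cite{CW} reads
\begin{multline}\label{eq:bat}
\varpi_s(u)=\min\Big\{M_s,\ \sum_{\iota=1}^2\big[(\varpi_s(u-e_\iota)-1)^+\\
+\varsigma_s(u-e_\iota)\big]\Big\}.
\end{multline}
The activation variable is $\theta_s(u)=\mathbf 1_{\{\varpi_s(u)>0\}}$.

\begin{assumption}\label{as:harv}
The variables $\varsigma_s(u)$ are mutually independent and independent of all variables in \eqref{eq:sys}. Their laws do not depend on $u$. The probabilities $p_s=\Prob\{\varsigma_s(u)=0\}$ are less than $1$, and $p\triangleq p_0>0$.
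\end{assumption}

\subsection{Description of the received observations}
Channel $s$ has delay $d_s\in\mathbb N^2$, with $d_0=0$ and $d_s\geq\mathbf e$ for $s\geq1$. At a site $u\geq d_s$ it delivers
\[
\bar y_s(u)=\theta_s(u)z_s(u-d_s).
\]
At the horizon $\tau=(i,j)\in\mathcal Q$, the receiver therefore holds the measurements $z_s(v)$ indexed by
\[
\mathcal R_\tau=\{(s,v):v\in\mathbb N^2,\ v+d_s\leq\tau,\ \theta_s(v+d_s)=1\}.
\]
Indexing each packet by the site that it measures is the observation reconstruction of \cite{CW}.

The receiver knows which packets it has received. We call an estimator \emph{affine} if it is an affine function of these measurements, with coefficients that may depend on $\mathcal R_\tau$ in any way. The filter of \cite{CW} is affine for every choice of its gains.

\section{The main results}\label{sec:3}
\subsection{Filter development}
Let $0\leq u\leq\tau$. For each value of $\mathcal R_\tau$, let $\hat x(u|\tau)$ be the componentwise orthogonal projection of $x(u)$ onto the span of the constants and the received measurements. Its error covariance $\Xi(u|\tau)$ is a function of $\mathcal R_\tau$.

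Stack the states $x(v)$ with $0\leq v\leq\tau$ and $\ell(v)=t$ into $\mathbf x_t$, and the received measurements of these states into $\mathbf z_t$. Then \eqref{eq:sys} becomes
\begin{equation}\label{eq:lift}
\mathbf x_t=\mathbf F_t\mathbf x_{t-1}+\mathbf m_t+\mathbf w_t,\qquad
\mathbf z_t=\mathbf C_t\mathbf x_t+\mathbf n_t .
\end{equation}
For $v\in\mathcal Q$, block row $v$ of $\mathbf F_t$ contains $A_\iota(v-e_\iota)$ in position $v-e_\iota$, and the blocks of $\mathbf m_t$ and $\mathbf w_t$ are $0$ and $\eta(v)$. For a boundary site $v$, this row is zero and the two blocks are $\E x(v)$ and $x(v)-\E x(v)$. The matrix $\mathbf C_t$ and the vector $\mathbf n_t$ collect $C_s(v)$ and $\nu_s(v)$ over the received pairs of level $t$. Let $\mathbf Q_t$ and $\mathbf R_t$ be the covariances of $\mathbf w_t$ and $\mathbf n_t$.

\begin{theorem}\label{th:opt}
Under Assumptions~\ref{as:noise} and~\ref{as:harv}, $\hat x(u|\tau)$ is unbiased, and every affine estimator $\check x$ satisfies
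\begin{equation}\label{eq:opt}
\E\big\{(x(u)-\check x)(x(u)-\check x)^\tp\,\big|\,\mathcal R_\tau\big\}\geq\Xi(u|\tau).
\end{equation}
If the variables in Assumption~\ref{as:noise} are jointly Gaussian, \eqref{eq:opt} also holds for nonlinear estimators. Moreover, $\hat x(\tau|\tau)=\hat{\mathbf x}_{i+j}$ and $\Xi(\tau|\tau)=\boldsymbol\Xi_{i+j}$, where
\begin{align*}
\hat{\mathbf x}_t^-&=\mathbf F_t\hat{\mathbf x}_{t-1}+\mathbf m_t,\qquad
\boldsymbol\Xi_t^-=\mathbf F_t\boldsymbol\Xi_{t-1}\mathbf F_t^\tp+\mathbf Q_t,\\
\mathbf K_t&=\boldsymbol\Xi_t^-\mathbf C_t^\tp(\mathbf C_t\boldsymbol\Xi_t^-\mathbf C_t^\tp+\mathbf R_t)^{-1},\\
\hat{\mathbf x}_t&=\hat{\mathbf x}_t^-+\mathbf K_t(\mathbf z_t-\mathbf C_t\hat{\mathbf x}_t^-),\\
\boldsymbol\Xi_t&=(I-\mathbf K_t\mathbf C_t)\boldsymbol\Xi_t^- .
\end{align*}
The recursion starts from $\hat{\mathbf x}_0^-=\E x(0,0)$ and $\boldsymbol\Xi_0^-=\Cov\,x(0,0)$. The correction is skipped when $\mathbf z_t$ is empty.
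\end{theorem}
\begin{IEEEproof}
Conditioning on $\mathcal R_\tau$ does not change the law of the variables in \eqref{eq:sys}. Given $\mathcal R_\tau$, the error $x(u)-\hat x(u|\tau)$ is orthogonal to the constants and to $\hat x(u|\tau)-\check x$. This gives unbiasedness and \eqref{eq:opt}. In the Gaussian case the projection is the conditional mean.

The vector $\mathbf w_t$ involves only $w$ and $g$ at level $t-1$ and the boundary states at level $t$. Hence $\mathbf x_0$, the $\mathbf w_t$ and the $\mathbf n_t$ are pairwise uncorrelated, and the Kalman recursion for \eqref{eq:lift} computes the projection \cite{AM}. Finally, $\mathbf x_{i+j}=x(\tau)$.
\end{IEEEproof}

\begin{remark}
Appending $x(u)$ to the state as a constant component gives $\hat x(u|\tau)$. The vectors $\mathbf x_t$ have dimension up to $n(\min\{i,j\}+1)$, so this estimator is more expensive than a local filter. Since \eqref{eq:bat} is monotone, increasing any harvest, capacity or boundary energy can only enlarge $\mathcal R_\tau$ and decrease $\Xi(u|\tau)$.
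\end{remark}

\subsection{Boundedness of the fixed-lag estimate}
For an $\mathbf R^n$-valued field $f$, define
\[
\mathcal Lf(v)=f(v)-\sum_{\iota=1}^2A_\iota(v-e_\iota)f(v-e_\iota).
\]
A \emph{solution on} $\Omega\subset\mathbb Z^2$ is a field $\psi$ on $\Omega$ with $\mathcal L\psi(v)=0$ whenever $v,v-e_1,v-e_2\in\Omega$.

\begin{assumption}\label{as:bd}
The matrices $A_\iota(u)$ and $C_s(u)$ are defined on $\mathbb Z^2$. There are $\alpha\geq1$ and $\sigma>0$ such that
\[
\|A_\iota(u)\|,\ \|A_\iota^{-1}(u)\|,\ \|C_s(u)\|\leq\alpha,
\]
and such that $\eta(u)$, $\nu_s(u)$ and the centered boundary states have $\|\cdot\|_2$-norm at most $\sigma$.
\end{assumption}

\begin{assumption}[Uniform local observability]\label{as:obs}
There are $N\in\mathbb N$ and $\kappa\geq1$ such that, for each $u\in\mathbb Z^2$, every solution $\psi$ on $\{v:|v-u|_\infty\leq N\}$ satisfies
\[
|\psi(u)|\leq\kappa\max_{s}\max_{|v-u|_\infty\leq N}|C_s(v)\psi(v)|.
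\]
\end{assumption}

\begin{remark}
The second moment of the state may grow exponentially, but the variances of the nonlinearities, if present, must stay bounded. Assumption~\ref{as:obs} holds with $N=0$ if $\sum_sC_s^\tp C_s$ is uniformly positive definite. For constant coefficients, it holds if the matrix obtained by stacking $I-\zeta_1A_1-\zeta_2A_2,C_0,\ldots,C_\hbar$ has rank $n$ for all nonzero complex $\zeta_1,\zeta_2$. Indeed, by the Nullstellensatz this matrix then has a Laurent polynomial left inverse, which expresses $\psi(u)$ through finitely many nearby outputs.
\end{remark}

We first reduce the error to a deterministic quantity. Call $f:\mathbb Z^2\to\mathbf R^n$ \emph{admissible} if
\begin{itemize}
\item[1)] $f=0$ outside $\mathbb N^2$ and $|f|\leq1$ on the boundary;
\item[2)] $|\mathcal Lf|\leq1$ on $\mathcal Q$;
\item[3)] $|C_s(v)f(v)|\leq1$ for all $(s,v)\in\mathcal R_\tau$.
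\end{itemize}
Let $V_\tau(u)$ be the supremum of $|f(u)|$ over admissible fields. It is at most $1$ on the boundary, and on $\mathcal Q$
\begin{equation}\label{eq:crude}
V_\tau(u)\leq1+\alpha V_\tau(u-e_1)+\alpha V_\tau(u-e_2).
\end{equation}

\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{as:noise}--\ref{as:bd}, $\tr\Xi(u|\tau)\leq n\sigma^2V_\tau^2(u)$.
\end{lemma}
\begin{IEEEproof}
Fix $\mathcal R_\tau$ and a unit vector $\xi$ with $\xi^\tp\Xi(u|\tau)\xi>0$. Let $\phi$ be $\xi^\tp(x(u)-\hat x(u|\tau))$ normalized to $\|\phi\|_2=1$. Put $f(v)=\sigma^{-1}\E\{x(v)\phi\}$ on $\mathbb N^2$ and $f=0$ elsewhere.

On $\mathcal Q$ we have $\mathcal Lf(v)=\sigma^{-1}\E\{\eta(v)\phi\}$. The variable $\phi$ has zero mean and is orthogonal to the received data, so $C_s(v)f(v)=-\sigma^{-1}\E\{\nu_s(v)\phi\}$ on $\mathcal R_\tau$. By the Cauchy--Schwarz inequality, $f$ is admissible. Therefore
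\[
(\xi^\tp\Xi(u|\tau)\xi)^{1/2}=\sigma\xi^\tp f(u)\leq\sigma V_\tau(u).
\]
Summing the squares over an orthonormal basis gives the claim.
\end{IEEEproof}

The next lemma shows that a solution which is large at one site is not small at many others. The number of such sites per level can be made as large as we wish, while the permitted decay per level stays the same.

\begin{lemma}\label{lem:uc}
Let Assumption~\ref{as:bd} hold, let $\beta=2\alpha^2$, and let $L,R\geq1$ be integers. Every solution $\psi$ on
\[
\Omega=\{v:v\leq u+2R\mathbf e,\ \ell(v)\geq\ell(u)-L\}
\]
satisfies $|\psi(v)|\geq\beta^{-L-2R}|\psi(u)|$ at no fewer than $\frac12L\ln R$ sites of $\Omega$.
\end{lemma}
\begin{IEEEproof}
The equation $\mathcal L\psi(v)=0$ can be solved for any of its three values, with coefficients of norm at most $\alpha^2$. So, given one of the values, one of the other two has at least $1/\beta$ times its norm. A site $v$ occurs in the equations at $v$, $v+e_1$ and $v+e_2$. As long as these lie in $\Omega$, we can thus leave $v$ by some step from each of the sets
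\begin{gather*}
S_0=\{-e_1,-e_2\},\\
S_1=\{e_1,e_1-e_2\},\qquad S_2=\{e_2,e_2-e_1\},
\end{gather*}
losing at most a factor $\beta$ in $|\psi|$.

Take $L$ such steps from $S_0$ to obtain a path $\gamma=\{u_0,\ldots,u_L\}$ with $u_0=u$. Any two sites of $\gamma$ are comparable. Fix $1\leq r\leq R$ and $0\leq t\leq L$. From $u_t$, run one branch of $2r$ steps from $S_1$ and another of $2r$ steps from $S_2$. All equations used lie in $\Omega$, and all sites visited satisfy the required lower bound. The end points $v'$ and $v''$ of the branches obey
\[
v'-v''=r_1e_1-r_2e_2\quad\text{with }r_1,r_2\geq2r.
\]
If both were at $|\cdot|_\infty$-distance less than $r$ from $\gamma$, then $\gamma$ would contain two incomparable sites. Hence one branch reaches distance at least $r$. A step changes the distance by at most one, so this branch contains a site at distance exactly $r$ from $\gamma$. The level of that site lies in $[\ell(u_t),\ell(u_t)+2r]$.

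As $t$ runs through the multiples of $2r+1$, these intervals are disjoint. We obtain at least $L/(2r+1)$ different sites at distance exactly $r$. Counting $\gamma$ itself as $r=0$, the total is at least $L\sum_{r=0}^R(2r+1)^{-1}\geq\frac12L\ln R$.
\end{IEEEproof}

\begin{remark}
For scalar three-point equations with constant coefficients, quadratic counts are known \cite{LZ,Li}; the proof in \cite{LZ} follows the polynomial method of \cite{BLMS}. Lemma~\ref{lem:uc} gives a weaker count but allows variable matrix coefficients. A related geometric fact is Eggleston's bound on the residual set of a packing by triangles \cite{Egg}.
\end{remark}

We must also exclude all large solutions at once. The following lemma is a version of the sampling bounds in \cite{CS,CF}.

\begin{lemma}\label{lem:samp}
Let $\mathcal K$ and finitely many sets $\mathcal K_e$ be closed and convex in $\mathbf R^d$. Suppose that each point of $\mathcal K$ lies outside at least $k$ of the $\mathcal K_e$. Let $S$ contain each index $e$ independently, with probability $\pi_e\geq\pi$. Then $\mathcal K(S)\triangleq\mathcal K\cap\bigcap_{e\in S}\mathcal K_e$ satisfies
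\[
\Prob\{\mathcal K(S)\neq\emptyset\}\leq2^d\exp(-\pi k/2).
\]
\end{lemma}
\begin{IEEEproof}
If $\mathcal K(S)\neq\emptyset$, let $\psi_S$ be its unique point of least norm. The convex sets $\mathcal K\cap\{|\psi|<|\psi_S|\}$ and $\mathcal K_e$, $e\in S$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. It includes the first set, since all the others contain $\psi_S$. Hence there is $S^*\subset S$ with at most $d$ elements such that $\psi_{S'}=\psi_S$ whenever $S^*\subset S'\subset S$.

Form $S'$ by keeping each element of $S$ independently with probability $1/2$. Let $\mathcal A$ be the event that $\mathcal K(S')\neq\emptyset$ and $\psi_{S'}\in\mathcal K(S)$. By the preceding paragraph,
\[
\Prob\{\mathcal A\}\geq2^{-d}\,\Prob\{\mathcal K(S)\neq\emptyset\}.
\]
Now condition on $S'$ with $\mathcal K(S')\neq\emptyset$. At least $k$ indices satisfy $\psi_{S'}\notin\mathcal K_e$, and none of them is in $S'$. They belong to $S$ independently, with conditional probabilities $\pi_e/(2-\pi_e)\geq\pi/2$. On $\mathcal A$ none of them does. Thus $\Prob\{\mathcal A\}\leq(1-\pi/2)^k\leq\exp(-\pi k/2)$.
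\end{IEEEproof}

\begin{theorem}\label{th:lag}
Let Assumptions~\ref{as:noise}--\ref{as:obs} hold and let $m\geq1$. There are an integer $D\geq1$ and a constant $c$ such that, for all $u\in\mathbb N^2$ and $\tau\geq u+D\mathbf e$,
\[
\|V_\tau(u)\|_{2m}\leq c,\qquad\|\tr\Xi(u|\tau)\|_m\leq n\sigma^2c^2 .
\]
They depend only on $m,n,\alpha,\kappa,N$, the delays, and $\pi=\min_s(1-p_s)$.
\end{theorem}
\begin{IEEEproof}
Put $\Lambda=48\sqrt n\,\kappa\alpha^4\beta^2$ and choose an integer $R$ so large that
\begin{equation}\label{eq:R}
4^n\exp\Big(-\frac{\pi\ln R}{4(2N+1)^2}\Big)\leq\frac1{2\Lambda^{2m}} .
\end{equation}
Let $D=2R+N+\max_s|d_s|_\infty$ and $L_0=4R+4N$. For an integer $L\geq L_0$, consider the triangle
\[
\mathcal T=\{v:v\leq u+(2R+N)\mathbf e,\ \ell(v)\geq\ell(u)-L-2N\}.
\]
Its height is $J=L+L_0\leq2L$. Solutions on $\mathcal T$ are parametrized by their values on the lowest level, so they form a space of dimension $n(J+1)\leq n(2L+1)$.

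\emph{Step 1: An independent set of observations.} Let $S$ consist of the pairs $(s,v)$, $v\in\mathcal T$, for which either $v\notin\mathcal Q$, or $v\in\mathcal Q$ and $\varsigma_s(v+d_s-e_1)\geq1$. Pairs belong to $S$ independently, each with probability at least $\pi$. By \eqref{eq:bat} and the choice of $D$, the pairs of the second kind lie in $\mathcal R_\tau$. An admissible $f$ has $|f|\leq1$ outside $\mathcal Q$. It therefore satisfies $|C_s(v)f(v)|\leq\alpha$ on $S$ and $|\mathcal Lf|\leq3\alpha$ on $\mathbb Z^2$.

\emph{Step 2: Passage to a solution.} Let $\psi$ be the solution on $\mathcal T$ that equals $f$ on the lowest level, and put $\Theta=(2\alpha)^{J+2}$. Induction on the level gives
\[
|f-\psi|\leq3\alpha\sum_{t<J}(2\alpha)^t\leq3\alpha(2\alpha)^J\leq\Theta .
\]
Since $\alpha+3\alpha^2(2\alpha)^J\leq\Theta$, for each $(s,v)\in S$ the solution $\psi$ belongs to
\[
\mathcal K_{s,v}=\{\psi:|C_s(v)\psi(v)|\leq\Theta\}.
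\]
Suppose that $V_\tau(u)>\Lambda^L$. As $\Lambda^L\geq(1+2\sqrt n\kappa\beta^J)\Theta$, we can choose $f$ so that $|\psi(u)|\geq2\sqrt n\kappa\beta^J\Theta$. After a change of sign if necessary, $\psi$ lies in one of the $n$ half-spaces
\[
\mathcal K^\mu=\{\psi:\psi_\mu(u)\geq2\kappa\beta^J\Theta\},
\]
where $\psi_\mu$ is the $\mu$-th coordinate.

\emph{Step 3: The tail bound.} By Lemma~\ref{lem:uc}, each element of $\mathcal K^\mu$ has norm at least $2\kappa\Theta$ at $\frac12L\ln R$ or more sites of $\Omega$. The square of radius $N$ around such a site lies in $\mathcal T$. By Assumption~\ref{as:obs}, it contains a site where some constraint $\mathcal K_{s,v}$ fails. Each site lies in at most $(2N+1)^2$ of the squares, so at least $L\ln R/(2(2N+1)^2)$ constraints fail. Applying Lemma~\ref{lem:samp} to each $\mathcal K^\mu$ and using \eqref{eq:R}, we get
\[
\Prob\{V_\tau(u)>\Lambda^L\}\leq n2^n(2\Lambda^{2m})^{-L},\qquad L\geq L_0 .
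\]
Summation over $L$ yields $\E V_\tau^{2m}(u)\leq\Lambda^{2mL_0}+n2^n\Lambda^{2m}$. Lemma~\ref{lem:dual} gives the covariance bound.
\end{IEEEproof}

\begin{remark}
In a 1-D system with independent losses, a fixed lag does not remove the critical probability, because prolonging an outage through the lag costs only a constant factor in probability. In two dimensions the lag adds two whole strips of observations.
\end{remark}

\subsection{Boundedness criterion for the filter}
A \emph{line} is a sequence $u_t=a+te_\iota$, $t\geq0$, with $\iota\in\{1,2\}$ and $u_1\in\mathcal Q$. Along it, write $\bar A_t=A_\iota(u_{t-1})$ and $\bar C_t=C_0(u_t)$. Its \emph{line battery} starts from $b_0=0$ and follows
\begin{multline}\label{eq:linebat}
b_t=\min\{M_0,\ (b_{t-1}-1)^+\\
+\varsigma_0(u_t-e_1)+\varsigma_0(u_t-e_2)\}.
\end{multline}
Different steps use harvests on different levels, so $b_t$ is a finite Markov chain. Let $\vartheta_t=\mathbf 1_{\{b_t>0\}}$. Induction in \eqref{eq:bat} gives $b_t\leq\varpi_0(u_t)$, and hence
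\begin{equation}\label{eq:dom}
\vartheta_t\leq\theta_0(u_t).
\end{equation}
Define the $n\times n$ Riccati recursion with $P_0=0$ and
\begin{equation}\label{eq:ric}
P_t=\big[(\bar A_tP_{t-1}\bar A_t^\tp+I)^{-1}+\vartheta_t\bar C_t^\tp\bar C_t\big]^{-1}.
\end{equation}
Thus $P_t$ is the error covariance of a 1-D Kalman filter with unit noise covariances. Set
\[
\Gamma_m=\sup_{\text{lines}}\ \sup_{t\geq1}\ \E(\tr P_t)^m .
\]

We first show that finiteness of $\Gamma_m$ forces a contraction over a fixed number of steps. Given $\bar K>0$ and $r<t$, let
\[
H(t,r)=\min\|F_tF_{t-1}\cdots F_{r+1}\|,
\]
where $F_k=(I-\vartheta_kK_k\bar C_k)\bar A_k$ and the minimum is over all gains with $\|K_k\|\leq\bar K$. Put $H(r,r)=1$.

\begin{lemma}\label{lem:con}
Let Assumptions~\ref{as:harv} and~\ref{as:bd} hold, $m\geq1$ and $\Gamma_m<\infty$. There are $T_0$, $\bar K$ and $m'>m$, depending only on $m,\Gamma_m,\alpha,p,M_0$, such that on every line
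\[
\E H^{2m}(T_0,0)\leq\tfrac14,\qquad\E H^{2m'}(T_0,0)\leq\tfrac12 .
\]
\end{lemma}
\begin{IEEEproof}
Let $G=\max\{1,\alpha^{2m}\Gamma_m\}$, take an integer $T_0\geq4p^{-2M_0}G^2$, and put $\bar K=T_0\alpha^{2T_0+1}$. Since $\|P_t\|\leq t\alpha^{2t}$, the Kalman gains $K_t=P_t\bar C_t^\tp$ have norm at most $\bar K$ for $t\leq T_0$. For these gains, the Joseph form of \eqref{eq:ric} and $I\geq\alpha^{-2}\bar A_t\bar A_t^\tp$ give
\[
P_t\geq F_t(P_{t-1}+\alpha^{-2}I)F_t^\tp .
\]
By iteration, $\alpha^2\tr P_t\geq\sum_{r<t}H^2(t,r)$. As $m\geq1$,
\begin{equation}\label{eq:sum}
\sum_{r=0}^{t-1}\E H^{2m}(t,r)\leq G,\qquad t\leq T_0 .
\end{equation}

Let $H'_r$ be the value of $H(T_0,r)$ when the line battery is reset to zero at step $r$. It is independent of $b_1,\ldots,b_r$. The reset can only remove activations, and zero gains are allowed, so $H(T_0,r)\leq H'_r$. Equality holds if $b_r=0$. This event occurs whenever the last $\min\{r,M_0\}$ steps harvest nothing, so it has probability at least $p^{2M_0}$. Thus \eqref{eq:sum} gives
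\[
\sum_{r=0}^{T_0-1}\E(H'_r)^{2m}\leq p^{-2M_0}G .
\]
Next, $H(T_0,0)\leq H'_rH(r,0)$. The two factors are independent, and $\E H^{2m}(r,0)\leq G$. Summing over $r<T_0$, we find
\[
T_0\,\E H^{2m}(T_0,0)\leq p^{-2M_0}G^2,
\]
which is the first claim. Zero gains show that $H(T_0,0)\leq\alpha^{T_0}$. The second claim therefore holds for any $m'>m$ with $\alpha^{2T_0(m'-m)}\leq2$.
\end{IEEEproof}

As usual for time-varying systems, uniformity will include the starting point. A \emph{restart} of the model is obtained by replacing $A_\iota(\cdot)$ and $C_s(\cdot)$ with $A_\iota(o+\cdot)$ and $C_s(o+\cdot)$ for some $o\in\mathbb N^2$. It has the same delays, capacities and harvesting laws. Its boundary energies, boundary states and noise terms are arbitrary, subject to the assumptions in force with the same constants. The given model is one of its restarts.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:noise}--\ref{as:obs} hold and let $m\geq1$.
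\begin{itemize}
\item[1)] If $\Gamma_m<\infty$, then $\E(\tr\Xi(\tau|\tau))^m$ is bounded uniformly over all horizons and all restarts.
\item[2)] The converse holds if, for some $\underline q>0$ and all $u,\iota$,
\begin{equation}\label{eq:nondeg}
B_\iota(u)Q(u)B_\iota^\tp(u)\geq\underline qI,\quad\Cov\,\nu_0(u)\geq\underline qI .
\end{equation}
\item[3)] Assume \eqref{eq:nondeg}. Suppose either that $M_0=1$, or that $A_1,A_2,C_0$ are constant and sensor $0$ has zero boundary energy. Then, for the given model alone, $\sup_\tau\E(\tr\Xi(\tau|\tau))^m<\infty$ if and only if $\Gamma_m<\infty$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Steps 1--3 prove 1), and Step 4 proves 2) and 3). The constants $c$ and $c_1$ below are independent of the horizon and the restart, and $c$ may change between occurrences.

\emph{Step 1: Choice of parameters.} Take $T_0,\bar K,m'$ from Lemma~\ref{lem:con}, and define $m''$ by $1/m'+1/m''=1/m$. Let $D$ be the lag given by Theorem~\ref{th:lag} for the exponent $m''$. Then choose an integer $q$ with
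\[
\alpha(D2^{-q})^{1/(2m')}\leq\tfrac14,
\]
and put $T=qT_0+1$. Fix $\tau=(i,j)$ and write $V=V_\tau$, $l_0=(i-D)^+$ and $k_0=(j-D)^+$. For $0\leq k\leq k_0$, the site $(l_0,k)$ is on the boundary or is covered by Theorem~\ref{th:lag}. Hence
\begin{equation}\label{eq:input}
\|V(l_0,k)\|_{2m''}\leq c,\qquad0\leq k\leq k_0 .
\end{equation}

\emph{Step 2: One column over $T$ rows.} Let $l_0<l\leq i$, and let $r\geq0$ be a multiple of $T$ with $r+T\leq k_0$. Divide the sites $(l,k)$, $r+2\leq k\leq r+T$, into $q$ consecutive segments of length $T_0$. Give each segment its own line battery, empty at the site preceding it, and gains that attain $H(T_0,0)$. Use the zero gain at $(l,r+1)$.

Let $H_{l,r}$ be $\alpha$ times the product of the $q$ minima. It bounds the norm of the product of the $T$ matrices $F_k$. The minima are independent, so $\E H_{l,r}^{2m'}\leq\alpha^{2m'}2^{-q}$. There are at most $D$ columns, and therefore
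\begin{equation}\label{eq:maxH}
\big\|\max_lH_{l,r}\big\|_{2m'}\leq\tfrac14 .
\end{equation}
This does not require independence between columns. Note also that $H_{l,r}$ depends only on the harvests in rows $r+1,\ldots,r+T$.

Let $f$ be admissible. Index the quantities on column $l$ by the row, and write $f_k=f(l,k)$. Then $f_k=\bar A_kf_{k-1}+\zeta_k$ with $|\zeta_k|\leq1+\alpha V(l-1,k)$. Consequently,
\[
f_k=F_kf_{k-1}+(I-\vartheta_kK_k\bar C_k)\zeta_k+\vartheta_kK_k\bar C_kf_k .
\]
By \eqref{eq:dom} and admissibility, the last term has norm at most $\bar K$. Iterating over the $T$ rows and taking the supremum over $f$ gives
\begin{multline*}
V(l,r+T)\leq H_{l,r}V(l,r)\\
+c\Big(1+\max_{r<k\leq r+T}V(l-1,k)\Big).
\end{multline*}
Put $Y_r=1+\sum_{k=r+1}^{r+T}V(l_0,k)$. We bound the maximum by iterating \eqref{eq:crude} back to row $r$ and column $l_0$. For some $c_1\geq1$, this yields
\begin{multline}\label{eq:col}
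V(l,r+T)\leq H_{l,r}V(l,r)\\
+c_1\sum_{l_0<l'<l}V(l',r)+c_1Y_r .
\end{multline}

\emph{Step 3: The two strips and the corner.} The coupling in \eqref{eq:col} is triangular, so weights can make it small. Let $\delta=1/(4c_1D)$ and
\[
Z_r=\sum_{l=l_0+1}^i\delta^{\,l-l_0}V(l,r),\qquad G_r=\tfrac14+\max_lH_{l,r}.
\]
Multiply \eqref{eq:col} by $\delta^{\,l-l_0}$ and sum over $l$. The coupling terms contribute at most $c_1D\delta Z_r=Z_r/4$, so
\[
Z_{r+T}\leq G_rZ_r+Y_r,\qquad Z_0\leq1 .
\]
The variables $G_0,G_T,G_{2T},\ldots$ use disjoint rows of harvests and are independent. By \eqref{eq:maxH}, a product of $h$ of them has $\|\cdot\|_{2m'}$-norm at most $2^{-h}$. Expanding the recursion and applying H\"older's inequality with \eqref{eq:input}, we obtain
\[
\|Z_r\|_{2m}\leq1+c\sum_{h\geq0}2^{-h}
\]
for every multiple $r\leq k_0$ of $T$.

Fewer than $T$ rows remain up to $k_0$. So \eqref{eq:crude} and \eqref{eq:input} give $\|V(l,k_0)\|_{2m}\leq c$ for $l_0<l\leq i$. Exchanging rows and columns gives $\|V(l_0,k)\|_{2m}\leq c$ for $k_0<k\leq j$. The rectangle $(l_0,i]\times(k_0,j]$ has sides at most $D$, and iterating \eqref{eq:crude} over it gives $\|V(\tau)\|_{2m}\leq c$. Lemma~\ref{lem:dual} now proves 1).

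\emph{Step 4: The lower bound.} Fix $\tau=(i,j)$ and $\mathcal R_\tau$. Project all variables orthogonally onto the span of the components of $w(i,k-1)$ and $\nu_0(i,k)$, $1\leq k\leq j$. By Assumption~\ref{as:noise}, the constants, $z_0(i,0)$, and all states and measurements on columns $l<i$ are sent to zero. This covers every measurement received on a delayed channel, because $d_s\geq\mathbf e$. The state $x(i,k)$ is sent to $x'_k$, where $x'_0=0$ and
\[
x'_k=A_1(i,k-1)x'_{k-1}+B_1(i,k-1)w(i,k-1).
\]
For $k\geq1$, $z_0(i,k)$ is sent to $C_0(i,k)x'_k+\nu_0(i,k)$.

The projected filtering error is thus the error of a linear estimator for this 1-D system. It is a linear function of noises whose joint covariance is at least $\underline qI$. Projection does not increase the mean square, so
\begin{equation}\label{eq:low}
\tr\Xi(\tau|\tau)\geq\underline q\,\tr\tilde P_j,
\end{equation}
where $\tilde P_t$ solves \eqref{eq:ric} on the line $u_t=(i,t)$ with $\theta_0(i,t)$ in place of $\vartheta_t$.

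Consider the line with $a=(l,k)$ and $\iota=1$. Restart the model at $o=(l-1,k)$ with zero boundary energies. The line becomes column $1$, on which \eqref{eq:bat} reduces to \eqref{eq:linebat}. At $\tau=(1,t)$, \eqref{eq:low} gives
\[
\E(\tr\Xi(\tau|\tau))^m\geq\underline q^m\,\E(\tr P_t)^m .
\]
Lines with $\iota=2$ are treated symmetrically, and 2) follows.

If $A_1,A_2,C_0$ are constant and the boundary energy of sensor $0$ is zero, column $1$ and row $1$ of the given model already represent all lines. If $M_0=1$, then \eqref{eq:dom} is an equality for $t\geq1$ on every line. Monotonicity of \eqref{eq:ric} in its initial value then gives $\tilde P_{k+t}\geq P_t$ on column $l$, and we apply \eqref{eq:low} at $\tau=(l,k+t)$. Rows are again symmetric. This proves 3).
\end{IEEEproof}

\begin{remark}
The delayed channels may be needed for Assumption~\ref{as:obs}, but they do not enter $\Gamma_m$. Even a delay of one step hides the entire last row and last column. So when $\Gamma_m=\infty$ and \eqref{eq:nondeg} holds, perfectly reliable delayed channels cannot restore uniform boundedness. This contrasts with the 1-D situation \cite{Schenato}.
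\end{remark}

\begin{remark}\label{rem:sing}
Invertibility cannot simply be dropped from Theorems~\ref{th:lag} and~\ref{th:main}. Take $n=1$, $\hbar=0$, $M_0=1$, $B_\iota=C_0=Q=1$ and $g=0$. Let $(A_1,A_2)$ be $(\lambda,0)$ on even levels and $(0,\lambda)$ on odd levels. Then $P_t\leq1+\lambda^2$ on every line. A noise $w(v)$ with $v\in\mathcal Q$ affects only two staircase paths, with coefficient $\lambda^t$ after $t$ steps along either of them. Let $u$ be such a site and $\tau=u+D\mathbf e$. With probability at least $p^{4(t+2D+1)}$ nothing is received from the two paths, and then $\Xi(u|\tau)\geq\lambda^{2t}$. If $\lambda p^2>1$, the expected error is unbounded for every $D\geq0$.
\end{remark}

\section{Performance analysis}\label{sec:4}
\subsection{The critical harvesting probability}
Let $\varphi_t$ be the supremum of $\|\bar A_t\cdots\bar A_1\|$ over all lines, with $\varphi_0=1$. This sequence is submultiplicative, so we may define
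\[
\rho=\lim_{t\to\infty}\varphi_t^{1/t}=\inf_{t\geq1}\varphi_t^{1/t}.
\]
For constant coefficients, $\rho$ is the larger of the spectral radii of $A_1$ and $A_2$.

\begin{theorem}\label{th:explicit}
Let Assumptions~\ref{as:noise}--\ref{as:bd} hold and let $m\geq1$. If $\Gamma_m<\infty$, then $p\rho^m<1$. The converse holds if $C_0^\tp(u)C_0(u)\geq\underline cI$ on $\mathbb Z^2$ for some $\underline c>0$. Under this rank condition and \eqref{eq:nondeg}, $\E(\tr\Xi(\tau|\tau))^m$ is therefore bounded uniformly over horizons and restarts if and only if
\[
p\,\rho^m<1 .
\]
\end{theorem}
\begin{IEEEproof}
Suppose $\Gamma_m<\infty$ and take $T_0$ from Lemma~\ref{lem:con}. With probability $p^{2T_0}$ a line harvests nothing in its first $T_0$ steps, and then $H(T_0,0)=\|\bar A_{T_0}\cdots\bar A_1\|$. Hence
\[
(p\rho^m)^{2T_0}\leq p^{2T_0}\varphi_{T_0}^{2m}\leq\tfrac14 .
\]

Conversely, assume the rank condition and $p\rho^m<1$. We have $P_t\leq\underline c^{-1}I$ whenever $\vartheta_t=1$. Let $U\leq t$ be the number of consecutive inactive steps ending at $t$. Then $\Prob\{U\geq r\}\leq p^{2r}$ and
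\[
\|P_t\|\leq(1+\underline c^{-1})\sum_{r=0}^U\varphi_r^2 .
\]
By Minkowski's inequality,
\[
\|\tr P_t\|_m\leq n(1+\underline c^{-1})\sum_{r\geq0}\varphi_r^2\,p^{2r/m}<\infty,
\]
uniformly over lines and $t$. The rank condition implies Assumption~\ref{as:obs}, so the last statement follows from Theorem~\ref{th:main}.
\end{IEEEproof}

\begin{remark}
This threshold is independent of the capacities, the delayed channels, and the law of a harvest given that it is positive. Theorem~\ref{th:main} also transfers 1-D results on partial observation. Park and Sahai \cite{PS} consider an observable pair $(A,C)$ for which no ratio of two distinct eigenvalues of $A$ is a root of unity. They prove that, under independent losses, the expected covariance is bounded if the loss probability times the squared spectral radius of $A$ is less than $1$. Now $\vartheta_t$ dominates an independent sequence with loss probability $p^2$. Hence, if $(A_1,C_0)$ and $(A_2,C_0)$ are constant pairs of this kind, then $\Gamma_1<\infty$ if and only if $p\rho<1$.
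\end{remark}

\subsection{Comparison with deterministic gains}
Whatever deterministic gains and activation probabilities are inserted into the filter of \cite{CW}, its estimate at $\tau$ has the form
\begin{equation}\label{eq:det}
\check x=x^0+\sum_s\sum_{d_s\leq v\leq\tau}L_{s,v}\,\bar y_s(v)
\end{equation}
with deterministic $x^0$ and $L_{s,v}$. The next theorem bounds the true error of all such estimators. With unit batteries, they improve on the use of no data by at most a polynomial factor.

\begin{theorem}\label{th:gap}
Let Assumptions~\ref{as:noise} and~\ref{as:harv} hold. Suppose that every sensor has $M_s=1$, $0<p_s<1$ and zero boundary energy. Put $\lambda_*=\min_sp_s^2(1-p_s)^2$. Then every estimator \eqref{eq:det} at $\tau=(i,j)$ satisfies
\[
\E|x(\tau)-\check x|^2\geq\frac{\tr\Cov\,x(\tau)}{\big(1+\sqrt{(\hbar+1)ij/\lambda_*}\,\big)^2}.
\]
\end{theorem}
\begin{IEEEproof}
Only the indices $e=(s,v)$ with $v\in\mathcal Q$ contribute to \eqref{eq:det}, and there are at most $(\hbar+1)ij$ of them. Write $\theta_e=\theta_s(v)$, $\varrho_e=\E\theta_e$ and $\zeta_e=L_{s,v}z_s(v-d_s)$.

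Since $M_s=1$, we have $\theta_e=0$ exactly when $\varsigma_s(v-e_1)=\varsigma_s(v-e_2)=0$. So $\theta_e$ has variance $p_s^2-p_s^4$. It is correlated only with $\theta_s(v\pm(e_1-e_2))$, and each of these covariances is $p_s^3-p_s^4$. By Gershgorin's theorem, the covariance matrix of the $\theta_e$ is at least $\lambda_*I$.

Let $\varepsilon=\|x(\tau)-\check x\|_2$. The activations are independent of the states and measurements, so
\[
\varepsilon^2\geq\Big\|x(\tau)-x^0-\sum_e\varrho_e\zeta_e\Big\|_2^2+\lambda_*\sum_e\|\zeta_e\|_2^2 .
\]
The triangle and Cauchy--Schwarz inequalities then give
\begin{align*}
\|x(\tau)-x^0\|_2&\leq\varepsilon+\sum_e\|\zeta_e\|_2\\
&\leq\varepsilon\big(1+\sqrt{(\hbar+1)ij/\lambda_*}\,\big).
\end{align*}
The square of the left side is at least $\tr\Cov\,x(\tau)$.
\end{IEEEproof}

\begin{example}\label{ex:1}
Take $n=1$, $\hbar=0$, $M_0=1$, $B_\iota=C_0=1$, unit noise variances and no nonlinearities. Let the boundary states and energies be zero. Let $A_1(u)$ and $A_2(u)$ vary arbitrarily in $[0.8,1]$, and let $0<p<1$. The noise $w(1,0)$ reaches $\tau=(t+1,t+1)$ along $\binom{2t}t$ paths, so
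\[
\Cov\,x(\tau)\geq\Big[\binom{2t}t0.8^{2t}\Big]^2\geq\frac{1.6^{4t}}{(2t+1)^2}.
\]
By Theorem~\ref{th:gap}, for $t\geq1$ every estimator \eqref{eq:det} has mean-square error at least $c\,t^{-4}1.6^{4t}$, where $c>0$ depends only on $p$. This includes the filter of \cite[Theorem~1]{CW}. On the other hand $\rho\leq1$. By Theorem~\ref{th:explicit}, every moment of $\Xi(\tau|\tau)$ is bounded over all horizons, however rarely energy is harvested.
\end{example}

\section{Conclusion}\label{sec:5}
We have studied the best affine estimator for shift-varying 2-D systems with multi-channel delays and energy harvesting sensors. Under bounded coefficients and noise variances, bounded inverses of the state matrices and uniform local observability, a fixed lag keeps its error bounded at any positive harvesting probability. With nondegenerate noise, uniform boundedness of the filter itself is decided exactly by 1-D Riccati recursions for the delay-free channel. For unit batteries, deterministic gains can be exponentially worse.

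Three questions are left open: 1) a criterion for shift-varying systems with singular state matrices, where Remark~\ref{rem:sing} shows that rows and columns do not suffice; 2) the smallest lag in Theorem~\ref{th:lag}, for which \eqref{eq:R} gives only a bound exponential in $m/\pi$; and 3) whether a filter with bounded cost per site can attain the same threshold.

\end{document}
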